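# Sparse Topic Modeling Without Identifiability Assumptions: Honest Confidence Intervals of Oracle Length

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Inference for the word-topic and topic-document matrices in the probabilistic latent semantic indexing (pLSI) model is considered without any identifiability assumption. A polynomial-time algorithm is proposed whose confidence intervals have finite-sample coverage under every factorization with $K$ topics, unique or not. When the two matrices are sparse and their zeros satisfy a spanning condition, the intervals are asymptotically as short as those of an oracle who knows the other matrix, including the constant. No anchor words or pure documents are needed, and for fixed $K$ the document length need only grow faster than a logarithm. A second algorithm extends the result to stably unique factorizations. Lower bounds give a sharp threshold on the two sparsity levels, show that logarithmic document length is necessary, and identify infinitesimal rigidity as the dividing line for positive models.

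**KEYWORDS** Adaptivity; Confidence intervals; Matrix factorization; Partial identification; Topic modeling

## 1. Introduction

Topic models are routinely used to turn text into measurements, and these measurements need error bars. In the pLSI model (Hofmann 1999), one observes $n$ documents of length $N$ on a dictionary of $p$ words. The expected word frequencies factor as
$$D^*=AW,$$
where the columns of the word-topic matrix $A\in\mathbb R^{p\times K}$ and the topic-document matrix $W\in\mathbb R^{K\times n}$ are probability vectors.

Wu, Zhang, and Cai (2022) constructed confidence intervals for the nonzero entries of $A$ and $W$. Their guarantee is asymptotic and requires $N\ge p^{4/3}$. It also requires every topic to have an *anchor word*, which no other topic uses, and they asked whether this assumption can be weakened or replaced. The question matters in practice: Freyaldenhoven et al. (2025) reject the assumption in a corpus of monetary policy discussions.

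Replacing anchor words by another identifiability condition would leave the main difficulty in place. If the condition fails, an interval can be very short and centered at the wrong factorization. We therefore ask for intervals that are valid for *all* $(A,W)$, and we ask how much longer they must be. In sparse linear regression, validity over a larger class generally prevents adaptation to a smaller one (Cai and Guo 2017).

We show that in sparse topic models there is no first-order cost. The reason is that $D^*$ is a sum of $K$ nonnegative layers, one for each topic. Wherever $D^*$ is small, every layer of every factorization is small. The absence of words from documents can therefore certify that the factorization is essentially unique, with an error below the sampling error of a single entry.

### 1.1. Related Work

Anchor words go back to Donoho and Stodden (2004). Under this assumption, near-optimal estimation of $A$ was studied by Bing, Bunea, and Wegkamp (2020), and for short documents by Ke and Wang (2024). Bing et al. (2022) studied sparse topic weights. Huang, Fu, and Sidiropoulos (2016) and Chen et al. (2023) use scattering conditions and a volume criterion in place of anchors. These works assume a condition that selects the factorization. Ke, Montiel Olea, and Nesbit (2024) allow nonidentification and report the range of posterior means as the prior varies. We know of no earlier intervals that combine coverage over all factorizations with oracle length.

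For noiseless matrices, Gillis (2012) relates zeros to uniqueness, and Krone and Kubjas (2021) develop the notion of infinitesimal rigidity used below. Wang and Yuan (2026) give a checkable uniqueness criterion for nonnegative tensors, which for matrices amounts to separability of both factors.

Several of our tools are borrowed. Wu, Zhang, and Cai (2022) exploit the fact that multinomial cells of probability zero produce no counts. Diagonalizing a random element of a matrix space is Jennrich's method (see Leurgans, Ross, and Abel 1993). Our calibration is a form of split-sample instrumental variables (Angrist and Krueger 1995). The lower bounds use the identity of Pratt (1961), and moment matching as in Rabani, Schulman, and Swamy (2014).

### 1.2. Contribution

First, we construct intervals with coverage at least $1-\alpha$ for every $(A,W)$ and every sample size, including at zero entries (Theorem 5.1).

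Second, the same intervals adapt to the oracle length (Theorem 5.2). This is achieved in polynomial time under a linear spanning condition on the zeros of $D^*$, and by a slower algorithm for stably unique factorizations. The bounds are nonasymptotic and allow $K$ to grow.

Third, we locate the limits of adaptation. If each word belongs to $s_A$ topics and each document covers $s_W$ topics, adaptation holds over all balanced models exactly when $s_A+s_W\le K$. Logarithmic document length is necessary. For a fixed positive model with a unique factorization, adaptation holds exactly when the factorization is infinitesimally rigid.

### 1.3. Organization

Section 2 formulates the problem. Section 3 describes two certificates, which are analyzed in Section 4. Section 5 contains the intervals, the main theorems, and the lower bounds. Section 6 discusses limitations. All proofs appear in the supplementary materials at the end.

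## 2. Problem Formulation

### 2.1. Notations

Write $[p]=\{1,\dots,p\}$, $x_-=\max(-x,0)$, $e_k$ for a coordinate vector, and $\mathbf 1$ for the vector of ones. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, $\mathcal L_1$ is the entrywise $\ell_1$ norm, and $\lambda_K$ is the $K$th singular value. Permutation matrices are denoted by $\Pi$.

For $G\in\mathbb R^{K\times p}$, let $\|G\|_c$ be the largest column norm. For $S\in\mathbb R^{n\times K}$, let $\|S\|_r$ be $n$ times the largest row norm. We use $|\cdot|$ for both length and cardinality. Fix $\alpha\in(0,1/2)$, and let $z$ be the upper $\alpha/2$ standard normal quantile.

### 2.2. Model Setup

Let $2\le K\le\min(n,p)$ be given. The tokens $X_{it}\in[p]$, for $i\in[n]$ and $t\in[N]$, are independent with $\mathbb P(X_{it}=j)=D^*_{ji}$. Denote the rows of $A$ by $a_j^\top$ and the columns of $W$ by $w_i$, and put $d_{ji}=pD^*_{ji}$. The parameter space $\Theta$ consists of all pairs $(A,W)$ of nonnegative matrices with unit column sums.

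*Definition 1.* Intervals $I_{jk}$ and $J_{ki}$ are *honest* if, for every $(A,W)\in\Theta$, there is a permutation $\pi$ of $[K]$, depending on the data and on $(A,W)$, such that
$$\mathbb P(A_{jk}\in I_{j,\pi(k)})\ge1-\alpha,\qquad \mathbb P(W_{ki}\in J_{\pi(k),i})\ge1-\alpha\qquad\text{for all }j,k,i.$$

The permutation accounts for topic labels and is common to all entries. Auxiliary randomization is counted as data. If $D^*$ has several factorizations, coverage is required for each of them.

## 3. Methodologies

The central object is a *certificate*: a matrix $G\in\mathbb R^{K\times p}$ and a radius $\hat\varepsilon<1/2$, both computed from the data. It is *correct* if
$$\|GA\Pi-I\|\le\hat\varepsilon\quad\text{for some }\Pi. \tag{1}$$

There are two tuning parameters, $L\ge K$ and $\eta\in(0,1]$. They affect length but not coverage. Set
$$\omega=\log\frac{5L(n+p)^2}{\alpha},\qquad m=\Big\lfloor\frac N{12L}\Big\rfloor,\qquad \lambda=\frac1L,$$
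$$\delta(u)=2(\sqrt{u\omega}+u\omega),\qquad \delta_0=\delta\Big(\frac1{nm}\Big),\qquad \mathrm{ucb}(x)=(\sqrt x+\sqrt{2\omega})^2.$$

Split each document into six blocks of $m$ tokens, with frequency matrices $D^{(1)},\dots,D^{(6)}$. The remaining tokens form a main block of even length $N'$, after dropping one token if necessary.

A step *fails* if $m=0$, if a required inverse does not exist, or if its output radius is at least $1/2$. Intervals depending on a failed step are set to $[0,1]$.

### 3.1. Pilot Embeddings

We first represent words and documents in $\mathbb R^K$, without attempting to identify the topics.

**Algorithm 1** Pilot Embeddings

1. Let $\Xi_1,\Xi_2$ contain the top $K$ left and right singular vectors of $D^{(1)}$. Project each row of $\sqrt p\,\Xi_1/L^2$ and of $\sqrt n\,\Xi_2/L^2$ onto the unit ball. Call the results $F^\top$ and $nR$.
2. Set $\hat M=FD^{(2)}R$, and fail unless $\lambda_K(\hat M)>\delta_0$. Put $\kappa=(\lambda_K(\hat M)-\delta_0)^{-1}$ and $\hat c^\top=\mathbf 1^\top R\hat M^{-1}$.
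3. Set $\hat x_j^\top=pD^{(2)}_{j\cdot}R$, $\hat y_i=FD^{(2)}_{\cdot i}$, and $\hat d_{ji}=\max(\hat x_j^\top\hat M^{-1}\hat y_i,0)$.
4. Set $\hat h=\frac p{nm}\max_j\mathrm{ucb}\big(m\sum_iD^{(3)}_{ji}\big)$.

### 3.2. A Certificate From the Zeros of $D^*$

To see the idea, suppose that $D^*$ is known and has rank $K$. Consider the linear equations
$$a_j^\top Ew_i=0\quad\text{whenever }D^*_{ji}=0, \tag{2}$$
in the unknown $E\in\mathbb R^{K\times K}$. Every diagonal matrix is a solution. Suppose that there are no others.

Any factorization of $D^*$ has the form $(AQ,Q^{-1}W)$. Its layers vanish on the zeros of $D^*$, so each $Qe_le_l^\top Q^{-1}$ solves (2) and is diagonal. Hence $Q$ is a permutation. Moreover, the space of matrices $AEW$ satisfying (2) can be computed from $D^*$ by linear algebra, and an eigendecomposition then gives the topics.

When $N\ll p$, nearly all observed counts are zero, so the zeros of $D^*$ must be located through the pilot. Algorithm 2 checks them on fresh tokens and turns the argument above into an error bound.

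**Algorithm 2** The Spectral Certificate

1. Let $\hat\Omega=\{(j,i):\hat d_{ji}\le\eta\}$, and fail if it is empty. Set $u=p/(m|\hat\Omega|)$ and
$$\hat\rho=u\cdot\mathrm{ucb}\Big(m\sum_{\hat\Omega}D^{(3)}_{ji}\Big),\qquad \nu=\hat\rho+2\hat h\kappa^2\delta(u)+\hat h\kappa^3\delta_0.$$
2. Put $\tilde x_j^\top=pD^{(3)}_{j\cdot}R$ and $\tilde y_i=FD^{(4)}_{\cdot i}$. Define linear maps on $\mathbb R^{K\times K}$ by
$$\hat\Psi(T)=\frac1{|\hat\Omega|}\sum_{\hat\Omega}(\tilde x_j^\top T\tilde y_i)\frac{\hat x_j\hat y_i^\top}{1+\max_{j'}\|\hat x_{j'}\|},\qquad \Phi(P)=\hat\Psi(\hat M^{-1}P).$$
3. Let $\hat{\mathcal N}$ be spanned by the $K$ right singular vectors of $\Phi$ with the smallest singular values. Project $\lceil\omega\rceil$ independent standard Gaussian matrices onto $\hat{\mathcal N}$. For each projection, form a real invertible eigenvector matrix $V$ with $\hat c^\top V=\mathbf 1^\top$, if possible.
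4. For each $V$, consider $\|\Phi(VEV^{-1})\|_F$ with $\|E\|_F=1$. Let $\beta$ be its maximum over diagonal $E$, and $\gamma$ its minimum over $E$ with zero diagonal. Set
$$\xi=\frac{\nu+\beta\kappa\|V\|\|V^{-1}\|}{\gamma},\qquad \hat\varepsilon=\sqrt K\kappa^2\delta_0+2K^2\|V^{-1}\|\xi.$$
5. Return $(G,\hat\varepsilon)$, with $G=V^{-1}F$, for the candidate of smallest radius. Fail if there is no candidate.

*Remark 1.* Forming $\Phi$ takes $O(npK^4)$ operations. The remaining steps involve matrices of size at most $K^2\times K^2$.

### 3.3. A Certificate From the Zeros of the Factors

A factorization can be unique even when $D^*$ is positive. For this case, we impose nonnegativity on sums over many groups of words and documents. Call a set of words, or of documents, a *wedge* if it consists of those whose pilot embeddings lie in an intersection of two closed half-spaces.

**Algorithm 3** The Wedge Certificate

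1. For all word wedges $\mathcal P$ and document wedges $\mathcal Z$, compute
$$x(\mathcal P)^\top=\sum_{j\in\mathcal P}D^{(3)}_{j\cdot}R,\qquad y(\mathcal Z)=\frac1n\sum_{i\in\mathcal Z}FD^{(3)}_{\cdot i}.$$
2. Let $\mathcal U$ consist of the matrices $V$ with $\|V\|\le\sqrt K$ and $\|V^{-1}\|\le\kappa$ such that, for all wedges, every entry of
$$x(\mathcal P)^\top\hat M^{-1}V,\qquad V^{-1}y(\mathcal Z),\qquad \pm(\hat c^\top V-\mathbf 1^\top)$$
is at least $-5K\kappa^2\delta_0$. Fail if $\mathcal U$ is empty.
3. Choose $V\in\mathcal U$. Return $G=V^{-1}F$ and $\hat\varepsilon=\sup_{V'\in\mathcal U}\min_\Pi\|V^{-1}V'\Pi-I\|$.

We make no claim of computational efficiency for Algorithm 3.

## 4. Theoretical Results on Certification

### 4.1. Correctness

*Theorem 4.1.* For every $(A,W)\in\Theta$ and every choice of tuning parameters, each of Algorithms 2 and 3 returns an incorrect certificate with probability at most $\alpha/(L(n+p))$.

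### 4.2. Upper Bounds for the Radius

The following assumptions are used only to show that the radius is small.

*Assumption 1.* $\max_j\|a_j\|_1\le L/p$, $\lambda_K(pA^\top A)\ge1/L$, and $\lambda_K(WW^\top/n)\ge1/L$.

This is analogous to the frequency and conditioning assumptions of Wu, Zhang, and Cai (2022). The next assumption quantifies the condition on (2) and allows approximate zeros. Let $\Omega_-=\{(j,i):d_{ji}\le\eta/2\}$ and $\Omega_+=\{(j,i):d_{ji}\le2\eta\}$, and let $\bar d$ be the average of $d_{ji}$ over $\Omega_+$.

*Assumption 2 (Spanning zeros).* The set $\Omega_-$ is nonempty, and every $E$ with zero diagonal satisfies
$$\sum_{\Omega_-}(p\,a_j^\top Ew_i)^2\ge|\Omega_+|\,\|E\|_F^2/L.$$

*Assumption 3 (Stable uniqueness).* The nonzero entries of $pA$ and $W$ are at least $1/L$. Every invertible $Q$ with $\mathbf 1^\top Q=\mathbf 1^\top$ satisfies
$$\min\{1,\min_\Pi\|Q-\Pi\|\}\le L\,\mathrm{neg}(Q),\qquad \mathrm{neg}(Q):=\mathcal L_1((AQ)_-)+\tfrac1n\mathcal L_1((Q^{-1}W)_-).$$

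Below, $C_1$ and $C_0>C_1$ are sufficiently large absolute constants, and
$$\zeta=\sqrt{\omega/N}+\sqrt{p\omega/(nN)}.$$

*Theorem 4.2.* Suppose that Assumptions 1 and 2 hold, and set
$$\Delta=\bar d+\sqrt{\frac{p\omega}{N|\Omega_+|}}.$$
If $L^{C_0}(\zeta/\eta+\Delta)\le1$, then with probability at least $1-C_0/(n+p)$, Algorithm 2 returns a correct certificate with $\hat\varepsilon\le L^{C_1}\Delta$.

*Theorem 4.3.* Suppose that Assumptions 1 and 3 hold, and set $\Delta=\sqrt{\omega/(nN)}$. If $L^{C_0}\zeta\le1$, the same conclusion holds for Algorithm 3.

*Remark 2.* If all nonzero $d_{ji}$ exceed $2\eta$, then $\bar d=0$. The effective sample size $N|\Omega_+|/p$ is then the number of tokens that the zero cells would have received at the average frequency $1/p$.

## 5. Statistical Inference for A and W

A certificate is an approximate left inverse of $A$ with a known error bound. Algorithm 4 converts it into approximate inverses of $W$ and $A$ that are efficiently weighted for each word and each document.

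**Algorithm 4** The Confidence Intervals

1. Set $R_0=R$. For $j\in[p]$, let $R_j$ have rows $\hat y_i^\top/\{n(\hat d_{ji}+\lambda)\}$. For $j=0,\dots,p$, compute
$$B_j=GD^{(5)}R_j,\qquad S_j=R_jB_j^{-1},\qquad \varepsilon'_j=2\hat\varepsilon+2\delta_0\|G\|_c\|R_j\|_r\|B_j^{-1}\|.$$
2. For $i\in[n]$, let $F_i$ have columns $\hat x_j/(\hat d_{ji}+\lambda)$. Compute
$$B'_i=F_iD^{(6)}S_0,\qquad H_i=(B'_i)^{-1}F_i,\qquad \varepsilon''_i=2\varepsilon'_0+2\delta_0\|F_i\|_c\|S_0\|_r\|(B'_i)^{-1}\|.$$
3. For $I_{jk}$, put $\phi_i(x)=(S_j)_{ik}1\{x=j\}/N'$ and $\mathrm{bias}=2\varepsilon'_j\hat h\|S_j\|_r/p$. For $J_{ki}$, put $\phi_i(x)=(H_i)_{kx}/N'$, $\phi_{i'}=0$ for $i'\ne i$, and $\mathrm{bias}=\varepsilon''_i$.
4. Let $b=\max_{i,x}|\phi_i(x)|$. On the main block, compute
$$T=\sum_{i,t}\phi_i(X_{it}),\qquad \hat v=\sum_i\sum_{t\le N'/2}\{\phi_i(X_{i,2t-1})-\phi_i(X_{i,2t})\}^2,\qquad v=(\sqrt{\hat v}+b\sqrt{8\omega})^2.$$
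5. With $\alpha'=\alpha(1-1/L)$ and $Z$ standard normal, let $q(v)>0$ solve
$$\mathbb P(\sqrt v\,|Z|>q)+\frac{4b}{\sqrt{\alpha'}\,q}=\alpha'. \tag{3}$$
Output $T\pm\{q(v)+\mathrm{bias}\}$.

### 5.1. Coverage and Length

*Theorem 5.1.* With either certificate, the intervals of Algorithm 4 are honest for all $n,p,N,K,L$, and $\eta$.

To describe their length, define
$$\sigma_{jk}^2=\frac1N\min_{Wr=e_k}\sum_i\Big(D^*_{ji}+\frac\lambda p\Big)r_i^2,\qquad \tau_{ki}^2=\frac1N\Big\{\min_{A^\top f=e_k}\sum_j\Big(D^*_{ji}+\frac\lambda p\Big)f_j^2-W_{ki}^2\Big\}. \tag{4}$$
At $\lambda=0$, these are the usual inverse-information variances when the other matrix is known, with the first in its Poisson form. We call $2z\sigma_{jk}$ and $2z\tau_{ki}$ the oracle lengths.

*Theorem 5.2.* Suppose that the conditions of Theorem 4.2 or 4.3 hold, and use the corresponding certificate and $\Delta$. With probability at least $1-C_0/(n+p)$, simultaneously for all $j,k,i$,
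$$|I_{j,\pi(k)}|\le2\Big(z+\frac{C_\alpha}L\Big)\sigma_{jk}+\frac{L^{C_1}\Delta}p,\qquad |J_{\pi(k),i}|\le2\Big(z+\frac{C_\alpha}L\Big)\tau_{ki}+L^{C_1}\Delta,$$
where $C_\alpha$ depends only on $\alpha$. Moreover, $\sigma_{jk}^2\ge1/(LnNp)$ and $\tau_{ki}^2\ge1/(L^2N)$.

*Remark 3.* The terms involving $\Delta$ are the cost of not assuming identifiability. For Algorithm 2 with $\bar d=0$, they are negligible when $|\Omega_+|\gg L^{2C_1+2}(n+p)\omega$. A vanishing fraction of the $np$ cells can therefore suffice. For Algorithm 3, they are negligible when $\min(n,p)\gg L^{2C_1+2}\omega$.

For a concrete class, call a model *$(s_A,s_W)$-balanced* with constant $c>0$ if:

- the words are divided evenly among all supports of size $s_A$, and the documents among all supports of size $s_W$;
- the nonzero entries of $pA$ and $W$ lie in $[c,1/c]$;
- within each group, the average of $p^2a_ja_j^\top$, or of $w_iw_i^\top$, has smallest eigenvalue at least $c$ on its support.

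When $s_A,s_W\ge2$, there are no anchor words and no pure documents.

Define $\sigma^\circ_{jk}$ and $\tau^\circ_{ki}$ by setting $\lambda=0$ in (4) and imposing the constraints only on $\mathrm{supp}(a_j)$ and $\mathrm{supp}(w_i)$, respectively. These are the standard errors of an oracle who knows both the other matrix and the support.

*Corollary 5.1.* Consider balanced models with $K,c$ fixed and $s_A+s_W\le K$. Suppose that
$$\min(n,p,N,nN/p)/\log(n+p)\to\infty.$$
Use Algorithm 2 with $\eta=1/L$ and $L\to\infty$ sufficiently slowly. With probability tending to one, for all $A_{jk}>0$ and all $W_{ki}\in(0,1)$,
$$|I_{j,\pi(k)}|\le(1+o(1))\,2z\sigma^\circ_{jk},\qquad |J_{\pi(k),i}|\le(1+o(1))\,2z\tau^\circ_{ki}.$$

### 5.2. Lower Bounds

For an arbitrary honest procedure, write $\mathrm{Len}_j=\sum_k\mathbb E|I_{jk}|$. For fixed $L$, the oracle order is $(nNp)^{-1/2}$.

*Theorem 5.3.* Every honest procedure satisfies the following.

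(a) Let $s_A,s_W<K$ and $s_A+s_W>K$. There are balanced models, with $c$ depending only on $K$ and with $n,p$ arbitrarily large, for which $\mathrm{Len}_j\ge1/(12Kp)$ for all $j$ and all $N$.

(b) Let $K=2$, $p$ be even, and $n\ge100$. There is a model satisfying Assumptions 1 and 2, with $L=8$, $\eta=1/4$, $\bar d=0$, and $|\Omega_+|\ge np/8$, for which $\mathrm{Len}_1\ge33^{-N}/(2p)$.

(c) If all entries of $W$ are at least $\theta/K$ for some $\theta\in(0,1)$, and $a_j$ has a zero entry, then $\mathrm{Len}_j\ge\theta\|a_j\|_1/(4K)$.

Part (a) shows that the threshold in Corollary 5.1 is sharp. Part (b) rules out the oracle order when $n/p\to\infty$ and $N\le\frac18\log(n/p)$. Part (c) shows that filling in the zeros of $W$ has a cost linear in the amount added, as reflected by $\bar d$.

Finally, fix a pair $(A^0,W^0)$. *Replicate* it by splitting each word into the same number of equally likely words and repeating each document equally often. Following Krone and Kubjas (2021), call the pair *infinitesimally rigid* if $E=0$ is the only matrix with $\mathbf 1^\top E=0$ such that $A^0E\ge0$ on the zeros of $A^0$ and $EW^0\le0$ on the zeros of $W^0$.

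*Theorem 5.4.* Suppose that $A^0W^0$ is positive, has rank $K$, and has a unique factorization up to labels.

(a) If the pair is infinitesimally rigid, all replications satisfy Assumptions 1 and 3 for every $L$ above a fixed constant. Thus Theorem 5.2 applies.

(b) Otherwise, there is $c>0$ such that, at every replication, every honest procedure has $\max_j\mathrm{Len}_j\ge c(nN)^{-1/4}/p$. This exceeds the oracle order when $nN\gg p^2$.

## 6. Discussion

Valid inference in the pLSI model needs no identifiability assumption. For a broad class of sparse models, the data establish identifiability accurately enough that dropping the assumption costs nothing to first order.

Several limitations remain. We take $K$ and the multinomial model as given. The powers of $L$ are not optimized, so the length bounds allow $K$ to grow only as a small power of the sample sizes. The numerical constants are conservative, and no simulations are reported. When a model is far from identified, our intervals are valid but may be uninformative. Finding the shortest honest intervals in that case remains open.

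## Supplementary Materials: Proofs

### S.1. Preliminaries

*Lemma 1.* The following hold for any value of $\omega>0$.

(i) Let $\xi_t$ be independent Euclidean random vectors with $\|\xi_t\|\le bu$ and $\sum_t\mathbb E\|\xi_t\|\le b$. Then $\|\sum_t(\xi_t-\mathbb E\xi_t)\|\le b\,\delta(u)$ with probability at least $1-2e^{-\omega}$.

(ii) If $S$ is a sum of independent $[0,1]$-valued variables, then $\mathbb ES\le\mathrm{ucb}(S)$ with probability at least $1-e^{-\omega}$.

*Proof.* In (i), the centered terms have norm at most $2bu$ and total variance at most $b^2u$. Bernstein's inequality in Hilbert space (Pinelis 1994) bounds the tail at $x$ by $2\exp\{-x^2/(2b^2u+4bux/3)\}$. For (ii), Chernoff's bound gives $S\ge\mathbb ES-\sqrt{2\omega\mathbb ES}$ with the stated probability. Solve for $\mathbb ES$. ∎

We always apply the lemma to one block conditionally on the earlier blocks, using the Frobenius norm for matrices and linear maps. Define
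$$U=FA,\qquad Y=WR,\qquad M=UY,\qquad x_j=pY^\top a_j,\qquad y_i=Uw_i,\qquad h=\max_j\frac1n\sum_id_{ji}\ge1.$$
Since $\|F\|_c,\|R\|_r\le1$, the norms of $Ue_l$, $Y$, $y_i$, $\hat y_i$, $\tilde y_i$, and $\hat M$ are at most one. In particular, $\kappa\ge1$.

By Lemma 1, except with probability $(p+2)e^{-\omega}$, we have $\|\hat M-M\|\le\delta_0$ and $h\le\hat h$. On this event, if Algorithm 1 does not fail, then $M,U,Y$ are invertible and
$$\|M^{-1}\|,\ \|\hat M^{-1}\|,\ \|U^{-1}\|\le\kappa,\qquad \|\hat M^{-1}-M^{-1}\|\le\kappa^2\delta_0,\qquad |\hat c^\top Ue_l-1|\le\kappa^2\delta_0. \tag{5}$$
Here we used $U^{-1}=YM^{-1}$, $\mathbf 1^\top R=\mathbf 1^\top Y$, and $\|\mathbf 1^\top R\|\le1$. Also, $d_{ji}=x_j^\top M^{-1}y_i$.

### S.2. Proof of Theorem 4.1

*Algorithm 2.* Let $\rho$ be the average of $d_{ji}$ over $\hat\Omega$. Lemma 1(ii) gives $\rho\le\hat\rho$, except with probability $e^{-\omega}$.

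Define $\Psi$ as $\hat\Psi$ with $x_j,y_i$ in place of $\tilde x_j,\tilde y_i$. First replace $x_j$ by $\tilde x_j$. The resulting map is unbiased for $\Psi$ and is a sum over the tokens of block 3. If row $j$ has $n_j\le n$ cells in $\hat\Omega$, a token equal to $j$ contributes norm at most $un_j/n\le u$. The expected norms sum to at most $h$.

Next replace $y_i$ by $\tilde y_i$, noting that $\|\tilde x_j\|\le\hat h$. If column $i$ has $p_i\le p$ cells in $\hat\Omega$, each of its tokens in block 4 contributes norm at most $\hat hp_i/(m|\hat\Omega|)\le\hat hu$. These bounds sum to $\hat h$. Thus, except with probability $4e^{-\omega}$,
$$\|\hat\Psi-\Psi\|\le2\hat h\delta(u),\qquad \|\hat\Psi\|\le\hat h. \tag{6}$$

Put $P_l=Ue_le_l^\top U^{-1}$, so that $\|P_l\|_F\le\kappa$. Nonnegativity gives the key inequality
$$0\le x_j^\top M^{-1}P_ly_i=pA_{jl}W_{li}\le d_{ji}.$$
Hence $\|\Psi(M^{-1}P_l)\|_F\le\rho$. Together with (5) and (6), this yields
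$$\|\Phi(P_l)\|_F\le\nu\quad\text{for all }l. \tag{7}$$

Take any candidate $V$ with $\hat\varepsilon<1/2$. Let $Q=V^{-1}U=GA$ and $E_l=V^{-1}P_lV=Qe_le_l^\top Q^{-1}$. We have $\|E_l\|_F\le\kappa\|V\|\|V^{-1}\|$. By (7) and the definitions of $\beta$ and $\gamma$, the off-diagonal part of $E_l$ has Frobenius norm at most $\xi$.

Since $\sum_lE_l=I$, for each $k$ there is $l=l(k)$ with $(E_l)_{kk}\ge1/K$. The $k$th column of $E_l$ is a multiple of $g=Qe_l$. Writing $g_{-k}$ for the remaining coordinates, we obtain
$$\|g_{-k}\|\le K\xi|g_k|\le K\xi\|V^{-1}\|.$$
Moreover, $\mathbf 1^\top g=\hat c^\top Ue_l$. By (5),
$$\|g-e_k\|\le\kappa^2\delta_0+(1+\sqrt K)\|g_{-k}\|\le\hat\varepsilon/\sqrt K.$$
No vector is within $1/2$ of two coordinate vectors, so $k\mapsto l(k)$ is a permutation. Summing the squared column errors proves (1).

*Algorithm 3.* By Sauer's lemma, there are at most $(p+1)^{2K+2}$ word wedges and $(n+1)^{2K+2}$ document wedges. Apply Lemma 1(i) with $(2K+3)\omega$ in place of $\omega$. Except with probability $4e^{-\omega}$, all wedges satisfy
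$$\Big\|x(\mathcal P)-Y^\top\sum_{\mathcal P}a_j\Big\|\le4K\delta_0,\qquad \Big\|y(\mathcal Z)-\frac1nU\sum_{\mathcal Z}w_i\Big\|\le4K\delta_0. \tag{8}$$
Both means have norm at most one, and $YM^{-1}U=I$. Therefore (5), (8), and nonnegativity give $U\in\mathcal U$, which implies (1).

In either case, the exceptional probability is at most $(p+7)e^{-\omega}\le\alpha/(L(n+p))$. ∎

### S.3. Accuracy of the Pilot

From now on, $a\lesssim b$ and $a=O_L(b)$ mean $\|a\|\le L^Cb$ for an absolute constant $C$. This absorbs constants and powers of $K$. Taking $C_0$ large makes each $O_L(\zeta)$ or $O_L(\Delta)$ term smaller than any of the finitely many negative powers of $L$ required below. The proofs of Theorems 4.2, 4.3, and 5.2 discard events of total probability $O(K(n+p)e^{-\omega})=O(1/(n+p))$.

*Lemma 2.* Under Assumption 1 and $L^{C_0}\zeta\le1$, outside such an event,
$$\kappa,\ \hat h,\ \|Y^{-1}\|,\ \max_j\|x_j\|\lesssim1,\qquad \max_{j,i}\big(\|\hat x_j-x_j\|+\|\hat y_i-y_i\|+|\hat d_{ji}-d_{ji}|\big)\lesssim\zeta.$$

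*Proof.* The nonzero singular values of $D^*$ lie between $L^{-1}\sqrt{n/p}$ and $L\sqrt{n/p}$. The centered token contributions to $D^{(1)}$ have norm at most $2/m$, and both matrix variances are at most $v_0=(1+Ln/p)/m$. The matrix Bernstein inequality (Tropp 2012) states that
$$\mathbb P(\|D^{(1)}-D^*\|\ge x)\le(n+p)\exp\{-x^2/(2v_0+4x/(3m))\}.$$
Hence $\|D^{(1)}-D^*\|\lesssim\zeta\sqrt{n/p}$. By Wedin's theorem, there are orthonormal bases $\Xi_1^*,\Xi_2^*$ of the singular spaces of $D^*$ within Frobenius distance $O_L(\zeta)$ of $\Xi_1,\Xi_2$.

Their squared row norms are $a_j^\top(A^\top A)^{-1}a_j\le L^3/p$ and $w_i^\top(WW^\top)^{-1}w_i\le L/n$. The projections in Algorithm 1 thus fix the scaled population rows and cannot increase the errors. It follows that
$$M=L^{-4}\sqrt{p/n}\;\Xi_1^{*\top}D^*\Xi_2^*+O_L(\zeta),$$
so $\lambda_K(M)\ge L^{-5}/2$. This bounds $\kappa$ and $Y^{-1}=M^{-1}U$. Also, $\|x_j\|\le L$.

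Finally, apply Lemma 1(i) with $(b,u)=(1,1/m)$ to $\hat y_i$. Apply it with $(b,u)=(L,p/(nm))$ to $\hat x_j$ and to $\frac pn\sum_iD^{(3)}_{ji}$. The bound for $\hat d_{ji}$ follows from (5). ∎

### S.4. Proof of Theorem 4.2

Lemma 2 gives $\Omega_-\subseteq\hat\Omega\subseteq\Omega_+$. Since $|pa_j^\top Ew_i|\le L\|E\|_F$, Assumption 2 implies $|\Omega_+|\le L^3|\Omega_-|$. Thus $\rho\lesssim\bar d$ and $\delta_0\le\delta(u)\lesssim\Delta$. Lemma 1(i) bounds $um\sum_{\hat\Omega}D^{(3)}_{ji}$ by $\rho+L\delta(u)$. Consequently, $\nu\lesssim\Delta$.

Let $E$ have zero diagonal, and put $T=Y^{-1}EU^{-1}=M^{-1}UEU^{-1}$. Then $x_j^\top Ty_i=pa_j^\top Ew_i$. By Assumption 2 and Lemma 2,
$$(1+\max_j\|\hat x_j\|)\,\langle T,\Psi(T)\rangle\ge\{1/L-O_L(\zeta)\}\|E\|_F^2.$$
Using (5) and (6), we conclude that
$$\|\Phi(UEU^{-1})\|_F\gtrsim\|E\|_F. \tag{9}$$
Hence $K^2-K$ singular values of $\Phi$ are $\gtrsim1$. On the $K$-dimensional space $\mathcal N=\mathrm{span}(P_1,\dots,P_K)$, the norm of $\Phi$ is $O_L(\Delta)$ by (7). The orthogonal projections onto $\mathcal N$ and $\hat{\mathcal N}$ therefore differ by $O_L(\Delta)$.

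Write the projection of a standard Gaussian matrix $Z$ onto $\mathcal N$ as $\sum_l\theta_lP_l$. For $l\ne l'$, the linear functional $\theta_l-\theta_{l'}$ equals one at $P_l$, so its standard deviation is at least $1/\kappa$. With probability at least $1-1/6-1/9$, all these gaps exceed $1/(3K^2\kappa)$ and $\|Z\|_F\le3K$. At least one of the $\lceil\omega\rceil$ draws has both properties, except with probability $e^{-\omega}$.

For that draw, the projection $\hat P$ onto $\hat{\mathcal N}$ satisfies $U^{-1}\hat PU=\mathrm{diag}(\theta)+O_L(\Delta)$. The Gershgorin discs of this matrix are disjoint. Its eigenvalues are thus real and simple, with eigenvectors $e_l+O_L(\Delta)$.

By (5), the normalized candidate is $V=U+O_L(\Delta)$, up to column order. Now (7) and (9) give $\beta\lesssim\Delta$ and $\gamma\gtrsim1$, so its radius is $O_L(\Delta)$. The returned radius is no larger, and Theorem 4.1 gives correctness. ∎

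### S.5. Proof of Theorem 4.3

We know that $U\in\mathcal U$. Take any $V\in\mathcal U$ and put $Q=U^{-1}V$. Both $Q$ and $Q^{-1}$ are $O_L(1)$, and $\mathbf 1^\top Q=\mathbf 1^\top+O_L(\delta_0)$. Rescale the columns of $Q$ to sum to one, which changes it by $O_L(\delta_0)$. By (5) and (8), for all wedges, entrywise,
$$\sum_{\mathcal P}a_j^\top Q\ge-O_L(\delta_0),\qquad \frac1n\sum_{\mathcal Z}Q^{-1}w_i\ge-O_L(\delta_0). \tag{10}$$
We use the elementary inequality
$$x_-\le-x\,1\{\hat x\le0\}+|x-\hat x|. \tag{11}$$

Let $\hat w_i=U^{-1}\hat y_i=w_i+O_L(\zeta)$. For a row $r^\top$ of $Q^{-1}$, the set $\{i:r^\top\hat w_i\le0\}$ is a wedge. Thus (10) and (11) give $n^{-1}\sum_i(r^\top w_i)_-\lesssim\zeta$. The same argument applies to the words, using $Y^{-\top}\hat x_j=pa_j+O_L(\zeta)$. Hence $\mathrm{neg}(Q)\lesssim\zeta$. By Assumption 3, after permuting columns, $\|Q-I\|\lesssim\zeta$ and $I$ is the nearest permutation.

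We now sharpen this bound. Write row $k$ of $Q^{-1}$ as $(e_k+g)^\top$, where $\|g\|\lesssim\|Q-I\|$. If $W_{ki}\ge1/L$, then $(e_k+g)^\top w_i>0$. The remaining documents have $W_{ki}=0$, and they are exactly those with $e_k^\top\hat w_i\le1/(2L)$.

Apply (11) to $g^\top w_i$ on these documents, and apply (10) to the wedge $\{i:e_k^\top\hat w_i\le1/(2L),\ g^\top\hat w_i\le0\}$. Treating the words in the same way gives
$$\|Q-I\|\le L\,\mathrm{neg}(Q)\lesssim\delta_0+\zeta\|Q-I\|.$$
Thus $\|Q-I\|\lesssim\delta_0$. This holds for every member of $\mathcal U$, so $\hat\varepsilon\lesssim\delta_0\lesssim\Delta$. ∎

### S.6. Proof of Theorem 5.1

If the certificate is correct, let $\pi$ be the matching in (1), and relabel the true topics so that $\Pi=I$. Otherwise, choose $\pi$ to be the identity. This choice does not involve blocks 5 and 6 or the main block. Failed steps give intervals that always cover, so consider steps that do not fail.

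Lemma 1(i) gives $\|B_j-GD^*R_j\|\le\delta_0\|G\|_c\|R_j\|_r$. Since $\|(GA)^{-1}\|\le2$ and
$$WS_j-I=(GA)^{-1}(GD^*R_jB_j^{-1}-GA),$$
we obtain $\|WS_j-I\|\le\varepsilon'_j$. In the same way, the identity
$$H_iA-I=\{(B'_i)^{-1}F_iD^*S_0-WS_0\}(WS_0)^{-1}$$
gives $\|H_iA-I\|\le\varepsilon''_i$.

Condition on everything except the main block. For $J_{ki}$, the mean $\mathbb ET=e_k^\top H_iAw_i$ is within $\varepsilon''_i$ of $W_{ki}$. For $I_{jk}$, the mean $a_j^\top WS_je_k$ is within $\varepsilon'_j\|a_j\|$ of $A_{jk}$, and
$$\|a_j\|\le2\|a_j^\top WS_j\|=2\|D^*_{j\cdot}S_j\|\le2\hat h\|S_j\|_r/p.$$
Both bias allowances are therefore valid.

Let $s^2=\mathrm{Var}(T)$. The statistic $\hat v$ has mean $s^2$ and independent summands in $[0,4b^2]$. By Lemma 1(ii), $v\ge s^2$ except with probability $e^{-\omega}$. In that case, $q(v)\ge q_0:=q(s^2)$.

If $s\le\sqrt{\alpha'}q_0$, Chebyshev's inequality gives $\mathbb P(|T-\mathbb ET|>q_0)\le\alpha'$. Otherwise, the Berry–Esseen inequality, with constant one and centered summands bounded by $2b$, gives
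$$\mathbb P(|T-\mathbb ET|>q_0)\le\mathbb P(s|Z|>q_0)+4b/s\le\alpha'.$$
Including the events of Section S.2, the noncoverage probability is at most $\alpha'+(3p+2n+10)e^{-\omega}\le\alpha$. ∎

### S.7. Proof of Theorem 5.2

We have $\hat\varepsilon+\delta_0\lesssim\Delta$ and $\|G\|_c\le\|V^{-1}\|=\|GAU^{-1}\|\lesssim1$. Put $\epsilon=\zeta+\Delta$, and define
$$\Sigma_j=\frac1n\sum_i\frac{w_iw_i^\top}{d_{ji}+\lambda},\qquad \Gamma_i=\sum_j\frac{p\,a_ja_j^\top}{d_{ji}+\lambda}.$$
These matrices and their inverses are $O_L(1)$. The minimizers in (4) are
$$r_i^*=\frac{w_i^\top\Sigma_j^{-1}e_k}{n(d_{ji}+\lambda)},\qquad f_j^*=\frac{p\,a_j^\top\Gamma_i^{-1}e_k}{d_{ji}+\lambda}.$$
Cauchy–Schwarz gives $\|r^*\|^2\ge1/n$, $\|f^*\|^2\ge p/L$, and $\sum_jD^*_{ji}f_j^{*2}\ge W_{ki}^2$. This proves the lower bounds on $\sigma_{jk}$ and $\tau_{ki}$.

By Lemma 2 and Section S.6,
$$B_0=Y+O_L(\epsilon),\qquad B_j=\Sigma_jU^\top+O_L(\epsilon),\qquad B'_i=Y^\top\Gamma_i+O_L(\epsilon).$$
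All their inverses are $O_L(1)$. Hence $\varepsilon'_j,\varepsilon''_i\lesssim\Delta$, with no contribution from the larger pilot error $\zeta$. No step fails, and the bias allowances are $O_L(\Delta/p)$ and $O_L(\Delta)$. Furthermore,
$$(S_j)_{ik}=r_i^*+O_L(\epsilon/n),\qquad (H_i)_{kj}=f_j^*+O_L(\epsilon).$$

Let $\sigma$ denote the relevant one of $\sigma_{jk}$ and $\tau_{ki}$. In the two cases, $N'\mathrm{Var}(T)$ is at most
$$\sum_iD^*_{ji}(S_j)_{ik}^2\qquad\text{and}\qquad\sum_jD^*_{ji}(H_i)_{kj}^2-(\mathbb ET)^2.$$
Each is at most $N\sigma^2\{1+O_L(\epsilon)\}$. Since $N'\ge N(1-1/L)$, we get $\mathrm{Var}(T)\le(1+4/L)\sigma^2$.

Also, $b\lesssim1/(nN)$ and $b\lesssim1/N$, respectively, so $b\sqrt\omega/\sigma\lesssim\zeta$. Lemma 1(i), applied to $\hat v$, now gives $v\le\bar v:=(1+5/L)\sigma^2$. Finally, $b/\sqrt{\bar v}\le1/L$, so (3) implies $q(\bar v)\le(z+C_\alpha/L)\sigma$. ∎

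### S.8. Proof of Corollary 5.1

For large $L$, Assumption 1 holds and $\Omega_-=\Omega_+$ is the zero set of $D^*$. This set is a union of equally sized blocks, one for each disjoint pair of supports $(S,S')$. Such pairs exist because $s_A+s_W\le K$.

On each block, the average of $(pa_j^\top Ew_i)^2$ is at least $c^2\|E_{S,S'}\|_F^2$. Each off-diagonal position belongs to a fraction $s_As_W/\{K(K-1)\}$ of the pairs. Thus Assumption 2 holds, $\bar d=0$, and $|\Omega_+|\asymp np$. Theorem 5.2 applies, and its terms involving $\Delta$ are negligible.

It remains to compare the variances. Let $S=\mathrm{supp}(a_j)$. The problem defining $\sigma^\circ_{jk}$ has a minimizer with entries $O(1/n)$, supported on the documents with $d_{ji}>0$. It is given by the formula for $r^*$ restricted to $S$, with $\lambda=0$.

The other documents avoid $S$, and their Gram matrix on $S^c$ has smallest eigenvalue of order $n$. Adding weights $O(1/n)$ on them enforces $Wr=e_k$ without changing $\sum_iD^*_{ji}r_i^2$. Hence $\sigma_{jk}^2\le\sigma_{jk}^{\circ2}+O(\lambda/(nNp))$. Exchanging words and documents gives $\tau_{ki}^2\le\tau_{ki}^{\circ2}+O(\lambda/N)$.

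Cauchy–Schwarz applied to $A_{jk}=\sum_iD^*_{ji}r_i$ shows that $nNp\,\sigma_{jk}^{\circ2}$ is bounded away from zero. Conditioning on the topic of a token gives $N\tau_{ki}^{\circ2}\ge W_{ki}(1-W_{ki})\ge c^2$. Since $\lambda\to0$, the result follows. ∎

### S.9. Proofs of Theorems 5.3 and 5.4

*Lemma 3.* Consider models $(A^t,W^t)\in\Theta$, where $W^t$ may be random, such that $A^t_{jk}$ ranges over an interval $\mathcal T$. If their data laws are within total variation $1/4$ of a law $P_*$, then every honest procedure has $\sum_l\mathbb E_*|I_{jl}|\ge|\mathcal T|/4$.

*Proof.* Under $P_*$, each point of $\mathcal T$ lies in $\bigcup_lI_{jl}$ with probability at least $1-\alpha-1/4\ge1/4$. Integrate over $\mathcal T$. ∎

*Theorem 5.3(a).* For a support $S$ of size $s$ and $k\in S$, take the profile $(1-\theta)\mathbf 1_S/s+\theta e_k$, with $\theta=1/(3K^2)$. Its entries are at most $1/(s-1/3)$. Use all profiles with $s=s_W$ equally often as columns of $W$. Use all profiles with $s=s_A$, multiplied by $K/p$, equally often as rows of $A$. By symmetry, this is a balanced model.

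For $1/t\in[s_W-2/3,\,s_W-1/3]$, let
$$Q_t=t\mathbf 1\mathbf 1^\top-(tK-1)I,\qquad Q_t^{-1}=\frac{t\mathbf 1\mathbf 1^\top-I}{tK-1}.$$
Both have unit column sums. We have $Q_t^{-1}W\ge0$ because $W_{ki}\le t$. We have $AQ_t\ge0$ because
$$\frac{A_{jk}}{\|a_j\|_1}\le\frac1{s_A-1/3}\le\frac1{K-1/t}.$$
All these models have the same data law. A zero entry of $A$ becomes $tK/p$, which ranges over an interval of length at least $1/(3Kp)$. Apply Lemma 3.

*Theorem 5.3(b).* Let the columns $A_1,A_2$ be uniform on the first and second halves of the dictionary. Draw the weights $W_{1i}$ independently from a law $\mu$ with mass $1/4$ at each of $0$ and $1$, and mass $1/\{2(N+1)\}$ at each node $x_r=1/3+r/(3N)$, $0\le r\le N$.

The Lagrange polynomials $\ell_r$ for these nodes have denominators of absolute value $r!(N-r)!(3N)^{-N}\ge(6e)^{-N}$. Hence $|\ell_r'|\le\frac32N(4e)^N$ on $[0,1]$.

For $0\le t\le33^{-N}$, form $\mu_t$ by moving the atom at $0$ to $t$ and subtracting $\{\ell_r(t)-\ell_r(0)\}/4$ from the mass at $x_r$. The masses remain nonnegative because $N(N+1)\le3^N$ and $12e<33$. By interpolation, $\mu_t$ and $\mu$ have the same moments of orders $0,\dots,N$. They therefore give the same law to a document of length $N$.

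Since $\mu_t$ is supported on $[t,1]$, this law is also generated by $A^t=(A_1,\ tA_1+(1-t)A_2)$, with weights $(W_{1i}-t)/(1-t)$. The entry $A^t_{12}=2t/p$ ranges over an interval of length $2\cdot33^{-N}/p$.

Let $P_*$ be the data law under $A$ and $\mu$, conditional on each topic having at least $n/8$ pure documents. The excluded event has probability at most $2e^{-n/32}<1/4$. Every remaining $W$ satisfies the stated assumptions, since $\lambda_2(WW^\top/n)\ge1/8$ and the sum in Assumption 2 is at least $np\|E\|_F^2/4$. Lemma 3 gives the bound on average, and hence for some such $W$.

*Theorem 5.3(c).* For $0\le t\le\theta$, set
$$A^t=A\{(1-t)I+t\mathbf 1\mathbf 1^\top/K\},\qquad w_i^t=\frac{w_i-t\mathbf 1/K}{1-t}.$$
These are factorizations of $D^*$, and a zero entry of $a_j$ becomes $t\|a_j\|_1/K$. Apply Lemma 3. ∎

*Theorem 5.4(a).* Replication preserves $\mathrm{neg}(Q)$, the values taken by the entries of $pA$ and $W$, and the quantities in Assumption 1. It suffices to prove the inequality in Assumption 3 for $(A^0,W^0)$.

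Otherwise, there is a sequence $Q_r$ with
$$\mathrm{neg}(Q_r)=o\big(\min\{1,\min_\Pi\|Q_r-\Pi\|\}\big).$$
Unit column sums and vanishing negative parts make $A^0Q_r$ and $Q_r^{-1}W^0$ bounded. Thus $Q_r$ and $Q_r^{-1}$ are bounded. By uniqueness, after taking a subsequence and relabeling, $Q_r\to I$.

A limit point $E$ of $(Q_r-I)/\|Q_r-I\|$ is nonzero and has $\mathbf 1^\top E=0$. It satisfies $A^0E\ge0$ on the zeros of $A^0$ and $EW^0\le0$ on the zeros of $W^0$. This contradicts rigidity.

*Theorem 5.4(b).* Take a nonzero $E$ violating rigidity. For small $t\ge0$, the pair $A^t=A(I+tE)$, $W^t=(I-tE)W$ lies in $\Theta$, and
$$A^tW^t=D^*-t^2AE^2W.$$
The entries of $D^*$ are of order $1/p$, and those of $AE^2W$ are $O(1/p)$. The Kullback–Leibler divergence between the data laws is therefore $O(nNt^4)$. By Pinsker's inequality, their total variation is at most $1/4$ for $t\le c(nN)^{-1/4}$. Since $A^0E\ne0$, some entry of $A^t$ moves at a rate of order $1/p$. Lemma 3 completes the proof. ∎
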